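# Online Learning and Pricing for Reusable Resources with Long Service Times and Few Price Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Shi, and Shen showed that a firm with $c$ reusable resources can learn the best of $P$ prices over $T$ periods with square-root regret and $O(\log T)$ price changes. We determine how far the number of changes can be reduced. We assume that all prices are stable, arrival rates are of order one, mean service times are of order $c\le T$, and $P\le\sqrt T$. For bounded $c$, near-optimal regret takes $\Theta(P\log\log T)$ changes, as in ordinary bandits. For $c$ proportional to $T$, it takes $\Theta(P\log T/\log\log T)$ changes. For fixed $P$ and each fixed budget $S\ge P-1$, we also find the minimax regret at every capacity, within a factor $O(\sqrt{\log T})$. For $c$ proportional to $T$ it is $\tilde\Theta(cT^{(m+1)/(2m+1)})$, where $m=\lfloor S/(P-1)\rfloor-2^{-(S\bmod(P-1))}$. Each additional change therefore lowers the exponent, and the plateaus known for bandits with switching constraints disappear. The upper bounds count the bills of all customers who arrive by time $T$. For $c\le T/200$, the lower bounds also hold, up to an additive $O(c)$, when only payments received by time $T$ count.

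**Keywords:** learning • pricing • reusable resources • switching constraints • censored observations • lower bounds

## 1. Introduction

A firm that rents out storage units, equipment, or computing capacity charges for the time a unit is held. To judge a price, it must learn how long the customers attracted by that price stay. If stays are short, this information arrives almost at once. If a stay lasts a fixed fraction of the planning horizon, the firm must make its early decisions while nearly all of its customers are still in service.

Such a firm also keeps learning about a price after withdrawing it, because the customers who accepted that price keep departing. We show that these two effects change the trade-off between regret and the number of price changes.

### 1.1. Brief Problem Statement

We use the model of Jia, Shi, and Shen (2024), henceforth JSS. Poisson arrivals share $c$ servers and wait when all are busy. The arrival rate and the exponential service rate depend on the posted price in an unknown way. We ask for the least regret attainable with at most $S$ price changes.

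JSS treat the capacity and the rates as constants. We let the capacity and the mean service time grow together, which keeps utilization of constant order.

### 1.2. Main Results and Contributions

Under Assumption 1 below, a customer's bill is of order $c$ and total revenue is of order $cT$. Square-root regret therefore means regret $\tilde O(c\sqrt{PT})$.

a. *The number of changes needed.* For large $T$, regret at most $c\sqrt{PT}(\log T)^2$ takes
$$\Theta\Big(P\log\log T+\frac{P\log T}{\log(T/c)+\log\log T}\Big)$$
price changes (Theorem 3). Bandit theory suggests replacing the $O(\log T)$ changes of JSS by $O(\log\log T)$. This works for bounded $c$. For $c\asymp T$, only a factor $\log\log T$ can be saved, and any policy with regret $O(c\sqrt{PT})$ needs $\Omega(P\log T)$ changes.

b. *The regret exponent for every budget.* Theorems 1 and 2 match within a logarithmic factor for fixed $P$ and $S$. Table 1 gives an example.

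**Table 1.** Exponent of $T$ in the Minimax Regret Divided by $c$, for $P=4$

| Budget $S$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $c$ bounded | 1 | 2/3 | 2/3 | 2/3 | 4/7 | 4/7 | 4/7 |
| $c\asymp T$ | 1 | 3/4 | 7/10 | 2/3 | 5/8 | 11/18 | 3/5 |

c. *The cost of predetermined batches.* The learning phase of JSS posts one price per batch, with batch lengths fixed in advance. For fixed $P$ and $S$, Theorem 4 gives the best rate of any policy of this form. For $c\asymp T$ and large $S$, such a policy needs about $(P+1)/(P-1)$ times as many changes to reach a given exponent.

### 1.3. Literature Review

**1.3.1. Learning in Service Systems.** JSS prove square-root regret for batched versions of upper confidence bound and Thompson sampling algorithms. Jia et al. (2022a, b) treat linear features and networks. Chen et al. (2026) give nearly matching upper and lower bounds for learning congestion-dependent prices with known service rates. Cheung et al. (2017) study limited price changes without reusable resources. We know of no earlier lower bound on the number of price changes that reflects the service times.

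**1.3.2. Bandits with Infrequent Action Changes.** With immediate feedback, $O(P\log\log T)$ switches give square-root regret (Cesa-Bianchi et al. 2013). Perchet et al. (2016) and Gao et al. (2019) find the rates for batched bandits.

The closest work is Simchi-Levi and Xu (2023). For fixed $P$, they prove that the minimax regret with $S$ switches is $\tilde\Theta(T^{1/(2-2^{1-M})})$, where $M=\lceil S/(P-1)\rceil$. The exponent is thus constant on plateaus of $P-1$ budgets. They also find the dependence on $P$. Our rates reduce to theirs for fixed $P$ and bounded $c$.

We borrow their idea of counting switches by forcing a policy to visit all arms repeatedly. The term $2^{-(S\bmod(P-1))}$ needs a further construction, in which prices are revealed to be inferior one at a time, on different time scales.

**1.3.3. Bandits with Delayed Feedback.** Joulani et al. (2013), Vernade et al. (2017), and Lancewicki et al. (2021) study random delays. Schlisselberg et al. (2024) study payoffs that equal the delay, as usage-based bills do. These papers do not limit switching. Discounting a sample size by the chance that feedback has arrived appears in Vernade et al. (2017). Our algorithm also uses successive elimination (Even-Dar et al. 2006).

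### 1.4. Structure of This Paper

Section 2 gives the model and the rate. Section 3 gives the algorithm, and Section 4 the upper and lower bounds. Section 5 treats predetermined batches, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Problem Formulation

The price set $\mathcal P\subset[1,2]$ has $P$ elements. The system starts empty. At time $t-1$, the firm chooses the price $p_t$ for period $t$, which is the interval $(t-1,t]$.

Under price $p$, customers arrive at rate $\lambda_p$ and have independent exponential service requirements of rate $\mu_p$. They are served in order of arrival by $c$ servers. On leaving, each pays the price posted on arrival times the service time. The firm sees every customer's arrival, start of service, and departure when it occurs. Policies may be randomized.

**Assumption 1.** We have $1\le c\le T$ and $2\le P\le\sqrt T$. For a known constant $K\ge64$,
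$$1/K\le\lambda_p<c\mu_p\le K\qquad\text{for all }p\in\mathcal P.$$

Throughout, $C$ and $C_0$ denote constants that depend only on $K$. Put $\rho_p=\lambda_p/(c\mu_p)$ and $r_p=p\rho_p$. The customers who arrive in one period at price $p$ pay $cr_p$ in expectation.

**Definition 1.** The regret of a policy $\pi$ is
$$\mathrm{Reg}(\pi)=c\,\mathbb E\sum_{t=1}^T\Big(\max_p r_p-r_{p_t}\Big).$$
The minimax regret $\mathcal R(S)$ is the infimum, over policies that always make at most $S$ price changes, of the worst regret under Assumption 1.

The benchmark $cT\max_pr_p$ is the linear programming value of JSS, taken over all of $\mathcal P$. Definition 1 credits the firm with the bill of every customer who arrives by $T$.

JSS instead use the expected revenue $J^\pi$ received by time $T$. We write $\mathrm{Reg}^{\rm col}(\pi)=J^*-J^\pi$ for this *collected regret*, where $J^*$ is the optimum with known rates. We prove every lower bound for both notions.

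### 2.1. The Rate

Let $\varphi(t)=\min\{1,t/c\}$. A price posted for $x$ early periods produces about $x\varphi(t)$ departures by time $t$. Its revenue rate $r_p$ is then known to within about $(x\varphi(t))^{-1/2}$. This motivates the following recursion.

For $R\ge\sqrt c$, put $A=R^2/c$ and $f(x)=\min\{R\sqrt x,\,Ax\}$. Checking the cases $R\sqrt x\ge c$ and $R\sqrt x<c$ gives
$$f(x)=R\sqrt{x\,\varphi(f(x))}.\tag{1}$$

Write a budget $S\ge P-1$ as
$$S=q(P-1)+k,\qquad q\ge1,\quad 0\le k\le P-2.$$
Define
$$x_1=R,\qquad x_{j+1}=f(x_j),\qquad y_0=x_q,\qquad y_{i+1}=R\sqrt{x_q\,\varphi(y_i)}.\tag{2}$$

Informally, these are the times a firm can reach if it accepts regret $cR$ per step. A block of $P-1$ changes takes it from $x_j$ to $x_{j+1}$. Each leftover change takes it from $y_i$ to $y_{i+1}$.

**Proposition 1.** *We have $R=x_1\le\dots\le x_q=y_0\le\dots\le y_k\le R^2$. There is a unique $R=R_S\in[\sqrt T,T]$ with $y_k=T$. With $m=q-2^{-k}$, $M=\lceil S/(P-1)\rceil$, and $b_j=2^{M-1-j}$,*
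$$R_S=\max\Big\{(Tc^m)^{\frac1{2m+1}},\ \max_{0\le j\le q-1}\big(T^{b_j}c^{\,j}\big)^{\frac1{2b_j+2j-1}}\Big\}.\tag{3}$$
*In particular, $R_S=T^{1/(2-2^{1-M})}$ for $c=1$, and $R_S=T^{(m+1)/(2m+1)}$ for $c=T$.*

The proof is in Appendix A.

## 3. Online Learning and Pricing Algorithm

### 3.1. Estimation from Unfinished Services

Fix a price $p$, an integer time $t$, and an integer $X\ge1$. Put
$$v=\min\{t/(2c),\,1/K\},\qquad \psi(\nu)=(1-e^{-\nu v})/v.$$
Let $U$ count the customers who arrived in the first $X$ periods in which $p$ was posted. Let $D$ count those among them who have left by time $t$ after a service of length at most $cv$.

Let $\hat\lambda$ be the point of $[1/K,K]$ nearest to $U/X$. Let $\hat\nu$ minimize $|\hat\lambda\psi(\nu)-D/(Xv)|$ over $\nu\in[1/K,K]$. Define
$$\hat r_p(X,t)=\frac{p\hat\lambda}{\hat\nu},\qquad w(X,t)=C_0\sqrt{\frac{\log T}{X\varphi(t)}}.$$

**Proposition 2.** *For $C_0$ large enough, the following holds under any policy with probability at least $1-1/T$. For all $p$ and all integers $1\le X,t\le T$ such that $p$ has been posted for at least $X$ periods by time $t/8$,*
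$$|\hat r_p(X,t)-r_p|\le w(X,t).$$

The proof is in Appendix B. It does not require the queue to be near steady state.

### 3.2. The Screen-and-Tour Algorithm

The algorithm keeps a set of active prices. To *screen with sample size $X$* at time $t$ is to remove each active price whose estimate $\hat r_p(X,t)$ is more than $2w(X,t)$ below the largest active estimate.

**Algorithm 1** (Screen-and-Tour; stop at time $T$)

1. **Initialize.** Compute (2) with $R=32R_S$. Put $x_0=0$ and $X_j=\lceil x_j/P\rceil$. Make all prices active and post any one of them.
2. **Learning phase.** For $j=1,\dots,q$, round $j$ covers the integer times $t$ with $32x_{j-1}\le t<32x_j$.
   - *Screen.* If $j\ge2$, screen with sample size $X_{j-1}$ at each such $t\le\lceil x_j\rceil$. Keep the current price unless it is removed. If it is removed, move to any active price.
   - *Tour.* From time $\lceil x_j\rceil$, post each active price for $X_j$ periods, starting with the current one.
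   - *Hold.* Keep the last price until the round ends.
3. **Final phase.** For $i=0,\dots,k-1$, at time $t=\lceil32y_i\rceil$, move to the active price with the largest $\hat r_p(X_q,t)$.

A change made during screening costs nothing extra, because the removed price is left out of the tour. The algorithm can therefore react to late departures as they occur, and still make at most $P-1$ changes per round.

## 4. Performance Analysis and Lower Bounds

Assumption 1 is in force throughout. For $S\ge P-1$, put $n=q+k+1$.

### 4.1. Performance of Screen-and-Tour

**Theorem 1.** *Algorithm 1 makes at most $S$ price changes, and its regret is at most $Cn\sqrt{P\log T}\,cR_S$.*

**Proof Sketch.** By (1) and (2), the length of each round or final step, multiplied by its confidence width, is of order $R_S\sqrt{P\log T}$. The details are in Appendix B. $\square$

### 4.2. Hard Instances

For $\theta\in[0,1/3]^{\mathcal P}$, consider the instance
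$$\lambda_p=\frac1{32p},\qquad \frac1{\mu_p}=16c(1+\theta_p).\tag{4}$$
Here $r_p=(1+\theta_p)/2$ and $\rho_p\in[1/4,2/3]$, and Assumption 1 holds.

These instances also meet the three conditions in Assumption 2 of JSS. For prices $p<p'$, we have $\lambda_p\ge\lambda_{p'}$, then $\lambda_p-\lambda_{p'}\le1/64<\rho_p/(-3e\log\rho_p)$, and finally $\rho_p\ge\frac34\rho_{p'}\ge\rho_{p'}^2$. So the lower bounds hold with known demand and far from heavy traffic.

Fix a policy, and define
$$G(\theta)=\mathbb E_\theta\sum_{t\le T/2}\Big(\max_p\theta_p-\theta_{p_t}\Big),\qquad G^*=\sup_\theta G(\theta).$$

**Lemma 1.** *On instance $\theta$, $\mathrm{Reg}\ge cG(\theta)/2$. If $c\le T/200$, then also $\mathrm{Reg}^{\rm col}\ge cG(\theta)/4-57c$.*

Let $\mathcal F_t$ be generated by the observations up to time $t$ and the policy's random seed. Then $p_{t+1}$ is $\mathcal F_t$-measurable. Let $N_a(t)$ count the periods up to $t$ in which price $a$ is posted.

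**Lemma 2.** *Let $\theta$ and $\theta'$ differ only in coordinate $a$, by an amount $\Delta>0$. Let $\tau$ be an integer-valued stopping time and $E\in\mathcal F_\tau$.*

*(i) If $\tau\le t$, then $|\mathbb P_\theta(E)-\mathbb P_{\theta'}(E)|\le\Delta\sqrt{\varphi(t)\,\mathbb E_\theta N_a(\tau)}$.*

*(ii) If $\tau\le t$ and $N_a(\tau)\le x$ hold on $E$, then $|\mathbb P_\theta(E)-\mathbb P_{\theta'}(E)|\le\Delta\sqrt{x\varphi(t)}$.*

Let $\theta^0\equiv1/6$ be the instance in which all prices tie. Write $\mathbb P_0$ and $\mathbb E_0$ for its law and expectation.

**Lemma 3.** *For integers $0\le s<t\le T/2$, a price $a$, and $0<\Delta\le1/6$,*
$$\mathbb P_0(a\text{ is not posted in periods }s+1,\dots,t)\le\Delta\sqrt{\varphi(t)\,\mathbb E_0N_a(s)}+\frac{G^*}{\Delta(t-s)}.$$

The three lemmas are proved in Appendix C.

### 4.3. A Lower Bound for Every Budget

**Theorem 2.** *Every policy that makes at most $S\ge P-1$ price changes satisfies*
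$$\sup_\theta\mathrm{Reg}\ge\frac{cR_S}{2^{11}n^3P^{2k+2}}.$$
*If $c\le T/200$, then $\sup_\theta\mathrm{Reg}^{\rm col}$ is at least half of this bound, minus $57c$.*

**Proof Sketch.** When all prices tie, a policy with small regret must post every price in each of $q$ windows. This uses $q(P-1)$ changes. We then make the price on which it finishes slightly inferior, so that it must leave. We make its next choice inferior by a smaller amount, which it could not have detected when it chose. After $k+1$ such steps the budget is exceeded. The details are in Appendix D. $\square$

**Corollary 1.** *For fixed $P$ and $S\ge P-1$, $\mathcal R(S)$ lies between constant multiples of $cR_S$ and $cR_S\sqrt{\log T}$, uniformly in $1\le c\le T$. For $c\asymp T$,*
$$\mathcal R(S)=\tilde\Theta\big(c\,T^{\frac12+\frac1{4m+2}}\big),\qquad m=q-2^{-k},$$
*and the exponent is strictly decreasing in $S$.*

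This follows from Theorems 1 and 2 and formula (3).

### 4.4. The Number of Changes Needed for Square-Root Regret

The next result is tight in $P$ as well. Its lower bound applies to the expected number of changes.

**Theorem 3.** *Fix $b\ge2$, and let $T$ be large enough in terms of $K$ and $b$. For $1\le\Gamma\le(\log T)^b$, put*
$$Q=\log\log T+\frac{\log T}{\log(2\Gamma T/c)}.$$

*(a) A policy with $\mathrm{Reg}\le\Gamma c\sqrt{PT}$ on all instances (4) makes $\Omega(PQ)$ price changes in expectation on $\theta^0$. If $c\le T/200$, the same holds with $\mathrm{Reg}^{\rm col}$ in place of $\mathrm{Reg}$.*

*(b) If $\Gamma\ge(\log T)^2$, Algorithm 1 with a suitable budget $S=O(PQ)$ has $\mathrm{Reg}\le\Gamma c\sqrt{PT}$ on every instance.*

*The implied constants do not depend on $P$, $c$, $\Gamma$, or $T$.*

**Proof Sketch.** For (a), we find $\Omega(Q)$ disjoint windows. In each, more than half of the prices are posted with probability at least $3/4$. Part (b) follows from Theorem 1. The details are in Appendix E. $\square$

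## 5. Extension to Predetermined Batches

A *calendar policy* fixes dates $0=d_0\le d_1\le\dots\le d_{S+1}=T$ in advance. In batch $j$, which is $(d_{j-1},d_j]$, it posts one price chosen from the data available at time $d_{j-1}$. Define
$$z_1=\dots=z_P=R,\qquad z_{j+1}=R\sqrt{z_{j-P+1}\,\varphi(z_j)}\quad(j\ge P).\tag{5}$$
For $R\ge\sqrt c$, induction shows that this sequence is nondecreasing and lies in $[R,R^2]$. Each term is continuous and strictly increasing in $R$. Hence $z_{S+1}=T$ has a unique solution $\bar R_S\in[\sqrt T,T]$.

**Theorem 4.** *Fix $P$ and $S\ge P-1$. Under Assumption 1, the minimax regret of calendar policies lies between constant multiples of $c\bar R_S$ and $c\bar R_S\sqrt{\log T}$. For $c\le T/200$, the lower bound also holds for collected regret, up to an additive $57c$.*

The proof is in Appendix F.

For $c=T$, the recursion gives $z_j=RA^{e_j}$, where
$$e_1=\dots=e_P=0,\qquad e_{j+1}=(1+e_j+e_{j-P+1})/2.$$
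So the exponent in Corollary 1 applies with $e_{S+1}$ in place of $m$. By induction, $j-P\le(P+1)e_j\le j-1$. Thus $e_{S+1}\sim S/(P+1)$ as $S\to\infty$, whereas $m\sim S/(P-1)$. With two prices, a calendar needs asymptotically three times as many changes.

## 6. Conclusion

When service times are short, the number of price changes needed is that of an ordinary bandit. When they are a fixed fraction of the horizon, nearly logarithmically many changes are unavoidable, and each one improves the regret exponent.

Three questions remain open.

1. For collected regret we prove only lower bounds. There, even an informed firm may want to change prices near the end of the horizon.
2. Theorems 1 and 2 do not match in their dependence on $P$, although Theorem 3 does.
3. Our recursion uses the linear growth of the exponential distribution function near zero. Other service distributions may give other exponents.

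## Appendix A. Proof of Proposition 1

Write $h(x)=R\sqrt x$. Its $l$-fold iterate is $h^l(x)=R^2(x/R^2)^{2^{-l}}$.

Since $A\ge1$, we have $x\le f(x)\le R^2$ for $x\le R^2$. Also $y_{i+1}=\min\{h(x_q),\sqrt{Ax_qy_i}\}$. Induction on $i$, using $\sqrt{Ax_q\,h(x_q)}\ge\min\{Ax_q,h(x_q)\}$, gives
$$y_i=\min\{h(x_q),\ x_qA^{1-2^{-i}}\}.\tag{A.1}$$
This proves the ordering. The value $y_k\in[R,R^2]$ is continuous and strictly increasing in $R$, so $R_S$ exists and is unique.

We claim that
$$y_k=\min\Big\{RA^m,\ \min_{0\le j\le q-1}h^{M-1-j}(A^jR)\Big\}.\tag{A.2}$$
Each term bounds $y_k$ from above, by (A.1) and because $f$ lies below both of its increasing branches.

For equality, note that $Ax\le h(x)$ exactly when $x\le c^2/R^2$. So the sequence $x_1,\dots,x_q$ uses the linear branch some number $j$ of times, and then uses only $h$. If $j=q-1$, then (A.1) is a term of (A.2). If $j<q-1$, then $x_q\ge c$, and $y_k=h^{M-q}(x_q)=h^{M-1-j}(A^jR)$.

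Each term of (A.2) is increasing in $R$. Setting each equal to $T$ and taking the largest solution gives (3).

For $c=1$, the term $j=0$ is largest. For $c=T$, the first term is largest, because $b_j+j\ge M\ge m+1$ and $u/(2u-1)$ decreases in $u$. Q.E.D.

## Appendix B. Proofs of Sections 3 and 4.1

**Proof of Proposition 2.** Put $L=\log T$. Both $\hat r_p$ and $r_p$ lie in $[0,2K^2]$. For large $C_0$, the claim is therefore automatic when $X\varphi(t)<12KL$. Assume the opposite. Then $s=\lfloor t/8\rfloor\ge X\ge12KL$, and $Xv\ge X\varphi(t)/K\ge L$.

*Waiting times.* Let $W(s)$ be the total service requirement of the customers who arrive by time $s$. Put $\alpha=1/(2K)$. Given the past, a period at price $p$ adds a compound Poisson amount to $W/c$. Its log-moment generating function at $\alpha$ is $\lambda_p\alpha/(c\mu_p-\alpha)\le2\alpha$. Hence
$$\mathbb P(W(s)>3cs)\le e^{-\alpha s}\le T^{-6}.$$

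Suppose a customer arrives by time $s$ and starts service at $s'>s$. Throughout $(s,s')$, all servers work on earlier customers, so $c(s'-s)\le W(s)$. Thus, if $W(s)\le3cs$, every customer counted in $U$ starts by time $4s\le t/2$. Since $cv\le t/2$, the count $D$ then equals the number $D^*$ of these customers whose requirement is at most $cv$.

*Concentration.* For each price, draw in advance an independent sequence of periods, with their arrivals and requirements. Use the next one whenever that price is posted. With $\nu=c\mu_p$, the variables $U$ and $D^*$ are then Poisson with means $X\lambda_p$ and $Xv\lambda_p\psi(\nu)$.

Bernstein's inequality for a Poisson variable $Y$ gives
$$\mathbb P\big(|Y-\mathbb EY|>\sqrt{12L\,\mathbb EY}+6L\big)\le2T^{-6}.$$
A union bound over $s$ and over $(p,X,t)$ leaves a total failure probability of at most $T^{-5}+4PT^{-4}\le1/T$.

Put $\varepsilon=\sqrt{L/(Xv)}$. On $[1/K,K]$ we have $\psi\le K$ and $\psi'\ge1/e$. Outside the failure event,
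$$|\hat\lambda-\lambda_p|\le C\varepsilon,\qquad |D/(Xv)-\lambda_p\psi(\nu)|\le C\varepsilon.$$
By the choice of $\hat\nu$,
$$\hat\lambda\,|\psi(\hat\nu)-\psi(\nu)|\le2\,|\hat\lambda\psi(\nu)-D/(Xv)|\le C\varepsilon.$$
So $|\hat\nu-\nu|\le C\varepsilon$, and hence $|\hat r_p-r_p|\le C\varepsilon$. The bound $v\ge\varphi(t)/K$ finishes the proof. Q.E.D.

**Proof of Theorem 1.** Here $R=32R_S\ge32\sqrt T$.

*The schedule.* If $x_j\le T$, then $x_{j+1}/x_j\ge\min\{R/\sqrt T,R^2/c\}\ge32$. So each round $j$ that starts before $T$ contains the time $\lceil x_j\rceil$. Its tour ends by time $2x_j+P+1\le4x_j$.

At every time $t\ge32x_j$, each active price has therefore been posted for $X_j$ periods by time $t/8$. Thus Proposition 2 covers every estimate the algorithm uses. Since $y_k\ge T$, the schedule covers the horizon.

*The budget.* In a round, the screening changes number at most the removed prices. The tour makes one change fewer than the number of survivors. So a round makes at most $P-1$ changes, and the total is at most $q(P-1)+k$.

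*The regret.* We measure regret in units of $c$. The failure event of Proposition 2 contributes at most $2$. Off that event, a best price is never removed, and each survivor of a screening is within $4w$ of the best.

Round 1 costs at most $66R$. Put $B=C_0R\sqrt{P\log T}$. For $j\ge2$, equation (1) gives
$$w(X_{j-1},t)\le\frac B{x_j}\sqrt{\frac{\varphi(x_j)}{\varphi(t)}}\le\frac B{x_j}\max\Big\{1,\sqrt{x_j/t}\Big\}.$$
The price chosen at time $t$ in round $j$ survived screening at time $\min\{t,\lceil x_j\rceil\}$. So round $j$ costs at most
$$\frac{4B}{x_j}\sum_{1\le t<32x_j}\max\Big\{1,\sqrt{x_j/t}\Big\}\le136B.$$

By (2), the price chosen at time $\lceil32y_i\rceil$ is within $2w\le2B/y_{i+1}$ of the best. It is held for at most $32y_{i+1}$ periods before the next step, which costs at most $64B$. Adding these terms proves the theorem. Q.E.D.

## Appendix C. Proofs of Section 4.2

**Proof of Lemma 1.** The first claim follows from $r_p=(1+\theta_p)/2$.

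For the second, let $J_\infty^\pi$ be the expected total bill of the customers whose arrival time plus service requirement is at most $T$. Then $J^\pi\le J^\pi_\infty$. Since $p\lambda_p=1/32$,
$$J_\infty^\pi=\frac1{32}\,\mathbb E\int_0^T\Psi\big(1/\mu_{p_{\lceil t\rceil}},\,T-t\big)\,dt,\qquad\Psi(d,u)=d-(d+u)e^{-u/d}.$$

With $y=u/d$, we have $\partial\Psi/\partial d=1-(1+y+y^2)e^{-y}$, which is at least $1/2$ for $y\ge4$. The condition $y\ge4$ holds for $t\le T/2$, because $d\le64c/3$ and $T\ge200c$.

Let $\pi'$ be the deterministic schedule that maximizes $J_\infty$ period by period. Keeping only the periods up to $T/2$ in the comparison gives
$$J_\infty^{\pi'}-J_\infty^\pi\ge\tfrac1{32}\cdot\tfrac12\cdot16c\,G(\theta)=cG(\theta)/4.$$

It remains to bound the effect of waiting under $\pi'$. In a first-come, first-served multiserver queue, waiting times are nondecreasing in the service requirements. This follows from the workload recursion of Kiefer and Wolfowitz (1955).

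Treat absent customers as having requirement zero, and compare with the stationary $M/M/c$ queue with $\lambda=1/32$ and $c\mu=3/64$. A customer's wait then exceeds $u$ with probability at most $e^{-u/64}$. It is independent of that customer's own requirement $\ell$, whose density is at most $(16c)^{-1}e^{-3\ell/(64c)}$.

A customer arriving at time $t$ counts in $J_\infty^{\pi'}$ but not in $J^{\pi'}$ only if the wait exceeds $T-t-\ell\ge0$. Integrating over $t$ and then over $\ell$,
$$J_\infty^{\pi'}-J^{\pi'}\le\frac{64}{32}\int_0^\infty\frac{\ell}{16c}\,e^{-3\ell/(64c)}\,d\ell\le57c.$$
Since $J^*\ge J^{\pi'}$, the claim follows. Q.E.D.

**Proof of Lemma 2.** (i) Consider the customers who arrived at price $a$. Let $D_\tau$ count their departures by time $\tau$, and let $V_\tau\le ct$ be the total service they have received by then.

The two laws differ only in the departure intensities of these customers. By the likelihood formula for point processes (Brémaud 1981), the log-likelihood ratio on $\mathcal F_\tau$ is
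$$D_\tau\log(\mu_a/\mu_a')-(\mu_a-\mu_a')V_\tau.$$
Optional stopping gives $\mathbb E_\theta D_\tau=\mu_a\mathbb E_\theta V_\tau$. Put $\xi=\mu_a'/\mu_a$, so that $|\xi-1|\le\Delta\le1/3$. The Kullback–Leibler divergence is
$$(\xi-1-\log\xi)\,\mathbb E_\theta D_\tau\le\Delta^2\,\mathbb E_\theta D_\tau.$$

Each customer counted in $D_\tau$ arrived by time $\tau$ with a requirement of at most $t$. The event $\{s\le\tau,\ p_s=a\}$ is determined before period $s$ begins. Hence
$$\mathbb E_\theta D_\tau\le\lambda_a(1-e^{-\mu_at})\,\mathbb E_\theta N_a(\tau)\le\varphi(t)\,\mathbb E_\theta N_a(\tau).$$
Pinsker's inequality gives (i).

(ii) Let $\sigma$ be the smaller of $\lfloor t\rfloor$ and the first integer $u\ge0$ with $N_a(u+1)>x$. This is a stopping time, and $N_a(\sigma)\le x$. On $E$ we have $\tau\le\sigma$, so $E\in\mathcal F_{\tau\wedge\sigma}$. Apply (i) to $\tau\wedge\sigma$. Q.E.D.

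**Proof of Lemma 3.** Let $\tau$ be the smaller of $t$ and the first integer $u\ge s$ with $p_{u+1}=a$. The event in question is $E=\{\tau=t\}$, and $N_a(\tau)=N_a(s)$.

Obtain $\theta'$ from $\theta^0$ by raising coordinate $a$ by $\Delta$. Then $G^*\ge\Delta(t-s)\,\mathbb P_{\theta'}(E)$. Now apply Lemma 2(i). Q.E.D.

## Appendix D. Proof of Theorem 2

Take $R=R_S$ in (2), and put $\eta=1/(16qP^{k+1})$. By Lemma 1, it suffices to show that
$$G^*\ge\eta^2R/(4n).\tag{D.1}$$

Some price is posted in period 1 with probability at most $1/2$. Making it the best by a margin of $1/3$ shows that $G^*\ge1/6$. This proves (D.1) when $R<2n$. So let $R\ge2n$, and suppose that (D.1) fails.

*Windows.* Starting at period 1, lay out $n$ consecutive windows with labels
$$x_1,\dots,x_q,\ y_0,\dots,y_k.$$
The window with label $z$ has length $\lfloor z/(2n)\rfloor\ge z/(4n)$. The labels are nondecreasing, so this window ends by time $z/2\le T/2$.

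Put $\Delta(z)=\eta R/z$, which is at most $1/6$. Since (D.1) fails,
$$\frac{G^*}{\Delta(z)\cdot(\text{length of window }z)}\le\eta.\tag{D.2}$$

*Step 1: the first $q$ windows.* Apply Lemma 3 to window $x_j$ with $\Delta=\Delta(x_j)$. The first term of the bound is zero for $j=1$. For $j\ge2$, it is at most $\Delta(x_j)\sqrt{x_{j-1}\varphi(x_j)}=\eta$, by (1). The second term is at most $\eta$, by (D.2).

So, with $\mathbb P_0$-probability at least $1-2qP\eta\ge7/8$, every price appears in each of the first $q$ windows.

On that event, let $\tau_0+1$ be the first period by which all prices have appeared in window $x_q$. Off the event, put $\tau_0=\infty$. Then $\tau_0$ is a stopping time. For some price $a_0$, the event
$$E_0=\{\tau_0<\infty,\ p_{\tau_0+1}=a_0\}$$
has $\mathbb P_0$-probability at least $\gamma_0=7/(8P)$.

On $E_0$, price $a_0$ has not appeared earlier in window $x_q$. With $x_0=0$, this gives
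$$N_{a_0}(\tau_0)\le x_{q-1}\quad\text{on }E_0.\tag{D.3}$$

*Step 2: a chain of inferior prices.* For $i=0,\dots,k+1$, we construct distinct prices $a_i$, stopping times $\tau_i$, and events $E_i\in\mathcal F_{\tau_i}$. The instance $\theta^{i+1}$ is obtained from $\theta^i$ by lowering coordinate $a_i$ by $\Delta(y_i)$.

With $\gamma_{i+1}=(\gamma_i-2\eta)/P$, we require that $\mathbb P_{\theta^i}(E_i)\ge\gamma_i$, and that the following hold on $E_i$:

1. $p_{\tau_i+1}=a_i$, and period $\tau_i+1$ lies within the first $q+i$ windows.
2. The sequence $p_1,\dots,p_{\tau_i+1}$ contains at least $q(P-1)+i$ changes.
3. $N_p(\tau_i)\le x_q$ for every $p\notin\{a_0,\dots,a_{i-1}\}$.

Step 1 gives the case $i=0$, because posting all prices within a window takes at least $P-1$ changes. Suppose the requirements hold for some $i\le k$.

First we pass from $\theta^i$ to $\theta^{i+1}$ using Lemma 2(ii). For $i=0$, by (D.3), the probability of $E_0$ changes by at most
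$$\Delta(y_0)\sqrt{x_{q-1}\varphi(x_q)}\le\eta.$$
For $i\ge1$, we have $\tau_i\le y_{i-1}$ and $N_{a_i}(\tau_i)\le x_q$ on $E_i$. By (2), its probability changes by at most
$$\Delta(y_i)\sqrt{x_q\varphi(y_{i-1})}=\eta.$$
In both cases, $\mathbb P_{\theta^{i+1}}(E_i)\ge\gamma_i-\eta$.

Since $i+1\le k+1\le P-1$, some coordinate of $\theta^{i+1}$ still equals $1/6$. The coordinates $a_0,\dots,a_i$ all lie below it by at least $\Delta(y_i)$. By (D.2) and Markov's inequality, the policy posts only these prices throughout window $y_i$ with $\mathbb P_{\theta^{i+1}}$-probability at most $\eta$.

Let $\tau_{i+1}$ be the first $u>\tau_i$ with $p_{u+1}\notin\{a_0,\dots,a_i\}$. On $E_i$, window $y_i$ begins after period $\tau_i+1$. So, with probability at least $\gamma_i-2\eta$, the event $E_i$ occurs and period $\tau_{i+1}+1$ comes no later than the end of window $y_i$.

Choose $a_{i+1}$ as the most likely value of $p_{\tau_{i+1}+1}$ on this event. Let $E_{i+1}$ be the part of the event on which that value occurs. Its probability is at least $\gamma_{i+1}$, and properties 1 and 2 hold. Property 3 holds because only $a_0,\dots,a_i$ are posted in periods $\tau_i+1,\dots,\tau_{i+1}$.

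*Step 3: the contradiction.* For $i\le k$, we have $\gamma_i\ge\gamma_0P^{-k}-2\eta\ge12\eta$. Hence $\gamma_{k+1}>0$. Under $\theta^{k+1}$, the policy therefore makes at least $S+1$ changes with positive probability. This contradicts its budget. Q.E.D.

## Appendix E. Proof of Theorem 3

(a) For either notion of regret, Lemma 1 gives $G^*\le5\Gamma\sqrt{PT}$ when $T$ is large. Put $R=1280\,\Gamma\sqrt T$. For this part, start the recursion $x_{j+1}=f(x_j)$ from $x_1=\sqrt P\,R$. The sequence is nondecreasing.

Fix $j\ge1$ with $x_{j+1}\le T$. Then $x_{j+1}\ge4x_j$. The window $(s,t]$, with $s=\lfloor x_j/2\rfloor$ and $t=\lfloor x_{j+1}/2\rfloor$, has length at least $x_{j+1}/4$.

Since $\sum_aN_a(s)\le x_j/2$, the number $H$ of prices with $\mathbb E_0N_a(s)\le x_j/P$ exceeds $P/2$. In particular, $H\ge2$.

Apply Lemma 3 to each of these prices, with $\Delta=\sqrt P\,R/(8x_{j+1})\le1/8$. The first term is at most $1/8$, by (1). The second is at most $32G^*/(\sqrt P\,R)\le1/8$. So each of these prices is posted in the window with probability at least $3/4$. The expected number of changes inside the window is therefore at least
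$$\tfrac34H-1\ge H/4\ge P/8.$$

The windows are disjoint, and it remains to count them. For large $T$, we have $T/x_1\ge T^{1/5}$ and $R^2/x_1\ge T^{1/4}$.

- Since $x_{j+1}\le A^jx_1$, we have $x_{j+1}\le T$ whenever $j\le\log T/(5\log A)$. Here $\log A=O(\log(2\Gamma T/c))$.
- Since $x_{j+1}\le R^2(x_1/R^2)^{2^{-j}}$, we have $x_{j+1}\le T$ whenever $2^j\le\log T/(4\log(R^2/T))$. Here $\log(R^2/T)=O(\log\log T)$.

Together these give $\Omega(Q)$ windows.

(b) Put $R=\Gamma^{1/8}\sqrt T$. For large $T$, we have $R\le T$, $\log(R^2/T)\ge1$, and $\log A\ge\frac18\log(2\Gamma T/c)$. Take $k=0$ and
$$q=1+\lceil\log_2\log T\rceil+\lceil\log T/\log A\rceil=O(Q).$$

By (A.2), $y_0\ge T$ holds provided that
$$2^{q-1-j}\log(R^2/T)+j\log A\ge\log R\qquad\text{for }0\le j\le q-1.$$
For each $j$, one of the two terms on the left is at least $\log T$. Hence $R_S\le R$ for $S=q(P-1)$.

Since $q=O(\log T)$, Theorem 1 bounds the regret by $C(\log T)^{3/2}\Gamma^{1/8}c\sqrt{PT}$. For large $T$ this is at most $\Gamma c\sqrt{PT}$, because $\Gamma^{7/8}\ge(\log T)^{7/4}$. Q.E.D.

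## Appendix F. Proof of Theorem 4

Take $R=\bar R_S$ in (5).

*Lower bound.* Truncate the dates at $\lfloor T/2\rfloor$. Let $j$ be the first index with
$$d_j-d_{j-1}\ge\frac{z_j}{4(S+1)}.$$
Such an index exists, since otherwise the batch lengths would sum to less than $T/4$. For $i<j$, we have $d_i\le z_i$.

Put $x=z_{j-P}$ if $j>P$, and $x=0$ otherwise. Some price is absent from the last $\min\{P-1,j-1\}$ batches before batch $j$. That price has been posted for at most $x$ periods.

By the pigeonhole principle, there are a price $a$ and an event $E\in\mathcal F_{d_{j-1}}$ with $\mathbb P_0(E)\ge1/(2P)$ and the following two properties. On $E$, we have $N_a(d_{j-1})\le x$. Also, either $a$ is posted in batch $j$ everywhere on $E$, or it is posted in batch $j$ nowhere on $E$.

Put $\Delta=R/(4Pz_j)\le1/8$. Lower $\theta^0_a$ by $\Delta$ in the first case, and raise it by $\Delta$ in the second. By Lemma 2(ii) and (5), $E$ still has probability at least $1/(4P)$. On $E$, the price posted in batch $j$ is inferior by $\Delta$. Hence
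$$G^*\ge\frac{R}{64P^2(S+1)},$$
and Lemma 1 gives both lower bounds.

*Upper bound.* Use the dates $d_j=32^j\lceil z_j\rceil$, truncated at $T$. Post each price once in the first $P$ batches. At each date $d_j$ with $j\ge P$, screen with sample size $X=\lceil z_{j-P+1}\rceil$. Then post the active price that has gone unused the longest.

Under this rule, every price active at date $d_j$ was used in some batch $i$ with $j-P+1\le i\le j$. By time $d_j/8$, it had been posted for at least $d_i/8-d_{i-1}\ge X$ periods. So Proposition 2 applies.

Off its failure event, the price in batch $j+1$ is within
$$4w(X,d_j)\le4C_0\sqrt{\log T}\,R/z_{j+1}$$
of the best. That batch has length at most $2\cdot32^{S+1}z_{j+1}$. The first $P$ batches have total length $O(R)$. The regret is therefore $O(cR\sqrt{\log T})$. Q.E.D.
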